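\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\title{\LARGE \bf Carbon Tax Mean Field Games with Multiple Major Players:\\
Arbitrary Horizons and Sharp Thresholds for Existence and Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the carbon tax game of Dayan{\i}kl{\i} and Lauri\`ere, in which
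populations of producers interact on a network and each population has its own
regulator. They proved that the producers have a unique equilibrium when the
taxes are fixed and positive and the horizon is short. We remove the restriction
on the horizon, and then treat the joint equilibrium of producers and
regulators. On every horizon, it exists if and only if the regulators give the
producers' costs less weight than tax revenue. In that case it is unique if the
producers' comparison coefficients are equal, or if the connections are
symmetric and these coefficients differ by a factor of at most $7+4\sqrt3$. When
mean energy use is nonnegative under all positive taxes, it is also unique if
the network has no directed cycle longer than three, or longer than four for
symmetric connections. We show by examples that none of these four thresholds
can be raised.
\end{abstract}

\section{Introduction}

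Mean field games (MFGs)~\cite{LL,HMC} describe Nash equilibria among many small
players. With several populations, uniqueness is usually obtained from
monotonicity~\cite{Cirant} or from a smallness assumption~\cite{BC}, and it can
fail otherwise~\cite{BF}. Games with a major player are studied in~\cite{NC,CZ},
and on long horizons in~\cite{Meynard}. Models in which a single regulator faces
a mean field of polluting firms appear in~\cite{CDL,Aksamit}.

Dayan{\i}kl{\i} and Lauri\`ere~\cite{DL} introduced a model with several
regulators. Each one taxes a population of electricity producers, and both
producers and regulators compare themselves with their neighbors in a network.
Their existence and uniqueness theorem~\cite[Theorem~3.4]{DL} states that, for
fixed positive taxes, the producers have a unique equilibrium if the horizon is
below a bound that depends on the taxes. They approach the joint equilibrium of
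all the players numerically, and we know of no earlier result on its existence
or uniqueness. In a recent model with several leaders~\cite{LD}, existence for
the followers is again proved for short horizons, and the analysis of the
leaders' equilibrium is left open.

We make three contributions. First, we show that the producers' equilibrium
exists and is unique for every horizon and all positive taxes. This step is
elementary. Second, we give a necessary and sufficient condition for a joint
equilibrium to exist. Third, and this is the main part of the work, we give four
criteria for uniqueness of the joint equilibrium, none of which involves the
horizon, and we prove that the threshold in each is optimal. In particular, we
determine exactly which networks guarantee uniqueness when mean energy use is
nonnegative under all positive taxes.

Our reduced equations have the sign structure of a predator--prey system: energy
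use raises taxes, and taxes lower energy use. Proving uniqueness for such
systems from the nondegeneracy of all solutions is an idea used by
L\'opez-G\'omez and Pardo~\cite{LGP} on an interval. Johnson, Olesky and van den
Driessche~\cite{JOD1,JOD2} related the principal minors and the stability of
products and powers of $M$-matrices to the length of the longest cycle. Case (i)
of our Lemma~\ref{lem:minors} is close to their results, and we claim no
priority for it as a statement about matrices. We also use the classical
expansion of minors over disjoint paths (see, e.g.,~\cite{DST}) and the discrete
Picone inequality.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:theory} states the
results, whose proofs are in the appendix. Section~\ref{sec:example} gives an
example with two explicit equilibria, and Section~\ref{sec:conclusion}
concludes.

\section{Model}
\label{sec:model}

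\subsection{Mean Field Game Model}

The model is that of~\cite[Section~III]{DL}. There are $M\ge2$ populations,
indexed by $\llbracket M\rrbracket=\{1,\dots,M\}$, a horizon $T>0$, and a
connection matrix $G\in[0,1]^{M\times M}$, which need not be symmetric. The
constants $\eta_i,\kappa_i,\delta_i,\kappa_c,\kappa_g$ are positive, and
$\sigma_i\in\RR$.

The representative producer (minor player) of population $i$ has cumulative
production
\[
dX^i_t=\eta_i\alpha^i_t\,dt+\sigma_i\,dW^i_t .
\]
Here $W^i$ is a Brownian motion in a filtration $(\mathcal F^i_t)_t$, and
$X^i_0$ is $\mathcal F^i_0$-measurable with mean $\bar x_0^i$ and finite
variance $s_i^2$. Her energy use $\alpha^i$ is a real-valued progressively
measurable process, defined up to null sets, with
\[
E_i:=\EE\int_0^T(\alpha^i_t)^2dt<\infty .
\]
Given a tax $\gamma_i$ and mean flows $(\bar X,\bar\alpha)$, she minimizes
\begin{equation}\label{eq:J}
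\begin{aligned}
J_i=\EE\Big[&\int_0^T\Big(\gamma_i(\alpha^i_t)^2
 +\sum_jG_{ij}(\bar\alpha^j_t)^2\Big)dt\\
&+\kappa_i\sum_jG_{ij}(X^i_T-\bar X^j_T)^2-\delta_iX^i_T\Big].
\end{aligned}
\end{equation}
We call the $\kappa_i$ the comparison coefficients. Regulator $i$ (a major
player) chooses $\gamma_i\in\RR$ to minimize
\begin{equation}\label{eq:J0}
J^0_i=\kappa_cJ_i-\gamma_iE_i+\sum_jG_{ij}(\gamma_i-\gamma_j)^2
+\kappa_g\gamma_i^2 .
\end{equation}

\begin{definition}
Given $\gamma$, a profile $\alpha$ is a \emph{minor equilibrium} if each
$\alpha^i$ minimizes $J_i$ when the flows are frozen at
$\bar X^j_t=\EE[X^j_t]$ and $\bar\alpha^j_t=\EE[\alpha^j_t]$. The pair
$(\gamma,\alpha)$ is a \emph{multi-population major minor mean field Nash
equilibrium} (M4FNE) if, in addition, each $\gamma_i$ minimizes $J^0_i$ when
$\alpha$ and the other taxes are held fixed.
\end{definition}

\subsection{Network Notation}

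The \emph{network} is the directed graph with an arc $i\to j$ whenever $i\ne j$
and $G_{ij}>0$. Paths and cycles are directed and repeat no vertex. A
\emph{component} is a strongly connected component. We say that $G$ is
\emph{reversible} on a set $S$ if there are $\nu_i>0$ with
$\nu_iG_{ij}=\nu_jG_{ji}$ for all $i,j\in S$. Symmetric matrices are reversible.

Products, quotients and inequalities of vectors are taken coordinatewise. We
write $D_a=\diag(a)$, $\one$ for the vector of ones, and $e_k$ for the basis
vectors. The submatrix of $A$ with rows $I$ and columns $J$ is $A[I,J]$, and
$A_S=A[S,S]$. Empty determinants equal $1$.

Let $d=G\one$ and $L=D_d-G$. We use the following standard facts~\cite{BP}. If
$a>0$, then $L+D_a$ is strictly diagonally dominant and has positive principal
minors. Its inverse is nonnegative, has $\ell^\infty$ operator norm at most
$1/\min_ia_i$, and has a positive $(k,l)$ entry exactly when $l$ is reachable
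from $k$. If the network is strongly connected, then $L+D_a$ has a positive
inverse as soon as $a\ge0$ and $a\ne0$.

Finally, we set $\theta=(1-\kappa_c)/2$ and
\begin{equation}\label{eq:param}
\begin{aligned}
c_i&=\frac1{T\kappa_i\eta_i^2}, &\quad w_i&=\theta\kappa_ic_i,\\
b_i&=\frac{\delta_i}{2\kappa_i}-(L\bar x_0)_i, & q_i&=\kappa_id_i\eta_i^2 .
\end{aligned}
\end{equation}

\section{Theoretical Analysis}
\label{sec:theory}

\subsection{Existence on Arbitrary Horizons}

We begin with the game between the producers.

\begin{theorem}\label{thm:minor}
For every $T>0$ and every $\gamma\in(0,\infty)^M$ there is a unique minor
equilibrium. With
\begin{equation}\label{eq:u}
u=u(\gamma)=(L+D_{c\gamma})^{-1}b,
\end{equation}
it is given by $\bar X_t=\bar x_0+tu/T$ and
\begin{equation}\label{eq:alpha}
\alpha^i_t=\frac{u_i}{\eta_iT}
-\frac{q_i\,(X^i_t-\bar X^i_t)}{\eta_i(\gamma_i+q_i(T-t))}.
\end{equation}
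Moreover $E_i=\kappa_ic_iu_i^2+V_i(\gamma_i)$, where
\[
V_i(x)=\frac{q_i^2}{\eta_i^2}\Big(\frac{Ts_i^2}{(x+q_iT)^2}
+\int_0^T\frac{\sigma_i^2\,r\,dr}{(x+q_ir)^2}\Big).
\]
\end{theorem}

The reason is that the mean control is constant in time, so the means solve a
diagonally dominant linear system. Each $V_i$ is smooth, nonnegative and
nonincreasing on $(0,\infty)$. We write $V(\gamma)=(V_i(\gamma_i))_i$ and
$V'(\gamma)=(V_i'(\gamma_i))_i$.

We now let the regulators optimize as well.

\begin{theorem}\label{thm:exist}
For every $T>0$, an M4FNE exists if and only if $\kappa_c<1$. In that case, the
map $(\gamma,\alpha)\mapsto\gamma$ is a bijection from the set of M4FNE to the
set of zeros in $(0,\infty)^M$ of
\begin{equation}\label{eq:F}
F(\gamma)=(L+\kappa_g\Id)\gamma-w\,u(\gamma)^2-\theta V(\gamma).
\end{equation}
If $\det DF>0$ at every zero, there is exactly one zero. If $\det DF<0$ at some
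zero, there are at least two.
\end{theorem}

The map $F$ is singular as the taxes tend to zero. The proof bounds the taxes
from below by a minimum principle, and deduces that $F$ has degree one.

\begin{remark}
Table~I in the arXiv version of~\cite{DL} lists positive taxes for values of
$\kappa_c$ slightly above $1$. By Theorem~\ref{thm:exist}, the
costs~\eqref{eq:J}--\eqref{eq:J0}, as written, admit no M4FNE for those values.
\end{remark}

\subsection{Uniqueness and Its Limits}

Two of our criteria use the condition $b\ge0$, that is,
\begin{equation}\label{eq:P}
\delta_i\ge2\kappa_i\sum_jG_{ij}(\bar x_0^i-\bar x_0^j),
\qquad i\in\llbracket M\rrbracket. \tag{P}
\end{equation}
It holds, for instance, when the initial means are equal. It is equivalent to
the requirement that mean energy use be nonnegative under all positive taxes.
Indeed, $b\ge0$ gives $u(\gamma)\ge0$ by~\eqref{eq:u}, and conversely
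$t\,u(t\one)\to b/c$ as $t\to\infty$.

For a set $S$ of populations, let
$\rho(S)=\max_{i\in S}\kappa_i/\min_{i\in S}\kappa_i$.

\begin{theorem}\label{thm:unique}
Let $T>0$ and $\kappa_c<1$. There is exactly one M4FNE if each component $S$
satisfies at least one of the following conditions:
\begin{itemize}
\item[(a)] $\rho(S)=1$;
\item[(b)] $G$ is reversible on $S$ and $\rho(S)\le7+4\sqrt3$;
\item[(c)] \eqref{eq:P} holds and every cycle in $S$ has length at most $3$;
\item[(d)] \eqref{eq:P} holds, $G$ is reversible on $S$, and every cycle in $S$
has length at most $4$.
\end{itemize}
\end{theorem}

Cases (a) and (b) follow from energy estimates for the linearized system. Cases
(c) and (d) put no bound on $\rho(S)$. They rest on the following sign property.

\begin{lemma}\label{lem:minors}
Let $S$ be a component, and let $A=(L+D_a)_S$ and $B=(L+D_{a'})_S$ with
$a,a'>0$. Assume that (i) every cycle in $S$ has length at most $3$, or that
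(ii) $G$ is reversible on $S$ and every cycle in $S$ has length at most $4$.
Then, for all $I,J\subset S$ with $|I|=|J|$,
\[
\det\big(B^{-1}[I,J]\big)\,\det\big(A^{-1}[J,I]\big)\ge0 .
\]
\end{lemma}

Next, we show that each threshold in Theorem~\ref{thm:unique} is optimal.

\begin{theorem}\label{thm:sharp}
Fix $T>0$ and $\kappa_c<1$. In each of the following cases, the remaining
parameters can be chosen so that there are at least two M4FNE, with different
taxes:
\begin{itemize}
\item[(a)] $\rho(\llbracket M\rrbracket)$ is any prescribed $\rho>1$, and the
network is a directed cycle whose length depends on $\rho$;
\item[(b)] $\rho(\llbracket M\rrbracket)$ is any prescribed $\rho>7+4\sqrt3$,
$M=2$, and $G$ is symmetric;
\item[(c)] the network is any prescribed directed graph containing a cycle of
length at least $4$, and \eqref{eq:P} holds;
\item[(d)] the network is any prescribed undirected graph containing a cycle of
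length at least $5$, $G$ is symmetric, and \eqref{eq:P} holds.
\end{itemize}
In each case the $\sigma_i$ can all be taken nonzero.
\end{theorem}

Case (b) also shows that \eqref{eq:P} cannot be dropped from
Theorem~\ref{thm:unique}(c)--(d). Together, the two theorems classify the
networks.

\begin{corollary}
Fix $T>0$ and $\kappa_c<1$, and let $H$ be a directed graph. The M4FNE is unique
for all parameters that satisfy \eqref{eq:P} and have network $H$ if and only if
$H$ has no cycle of length at least $4$. If $H$ is undirected and only symmetric
$G$ are allowed, the same holds with $5$ in place of $4$.
\end{corollary}

\section{An Explicit Example}
\label{sec:example}

When $\sigma_i=s_i=0$ for all $i$, we have $V=0$, and the M4FNE correspond to
the solutions with $\gamma>0$ of
\begin{equation}\label{eq:red}
Lu+c\gamma u=b,\qquad L\gamma+\kappa_g\gamma=wu^2 .
\end{equation}
Given $T$ and $\kappa_c<1$, any vectors $c,w>0$ arise from the model, by taking
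\begin{equation}\label{eq:realize}
\kappa_i=\frac{w_i}{\theta c_i},\qquad \eta_i^2=\frac{\theta}{Tw_i}.
\end{equation}
Any $b>0$ arises by taking $\bar x_0=0$ and $\delta_i=2\kappa_ib_i$.

Let $M=4$, $\kappa_g=1$, $G_{14}=G_{32}=1$ and $G_{21}=G_{43}=1/73$, with all
other entries zero. Let
\[
(c_i,w_i,b_i)=
\begin{cases}
\big(\tfrac3{10},\,1,\,29\big), & i=1,3,\\[1mm]
\tfrac1{73}\big(\tfrac1{347},\,3674,\,\tfrac{51}{347}\big), & i=2,4.
\end{cases}
\]
Condition~\eqref{eq:P} holds, and substitution shows that both
\[
\begin{aligned}
\gamma&=(30,199,100,51), & u&=(3,2,1,1),\\
\gamma&=(100,51,30,199), & u&=(1,1,3,2)
\end{aligned}
\]
solve~\eqref{eq:red}. In the first solution, a low tax in population $1$ raises
production there. Producers in population $2$ follow, which raises their tax.
Regulator $3$ follows this tax, which lowers production in populations $3$ and
$4$. The tax in population $4$ is then low, and regulator $1$ follows it.

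\section{Conclusions and Future Work}
\label{sec:conclusion}

\subsection{Conclusions}

A short horizon is not needed in the model of~\cite{DL}. The producers'
equilibrium is unique for all positive taxes, and a joint equilibrium exists
exactly when $\kappa_c<1$. Several joint equilibria can coexist, but only if the
comparison coefficients differ within a component. Theorems~\ref{thm:unique}
and~\ref{thm:sharp} give the exact amount of heterogeneity, and the exact cycle
length under~\eqref{eq:P}, at which this becomes possible.

\subsection{Future Work}

Our thresholds are worst-case thresholds, and a particular game beyond them may
still have a unique equilibrium. We have not determined the best bounds on
$\rho(S)$ on general networks under~\eqref{eq:P}. The convergence of the fixed
point algorithm of~\cite{DL} and the Stackelberg version of the game also remain
to be studied.

\appendix

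\subsection{Proof of Theorem~\ref{thm:minor}}

Freeze the mean flows and put $m=\bar X_T$. The flow $\bar\alpha$ only adds a
constant to $J_i$. Since $\gamma_i>0$, the cost $J_i$ is a strictly convex
quadratic function of $\alpha^i$. It has at most one minimizer, and $\alpha^i$
is a minimizer exactly when the derivative vanishes:
\begin{equation}\label{eq:foc}
2\gamma_i\alpha^i_t+\eta_i\EE[Y^i\mid\mathcal F^i_t]=0
\qquad dt\otimes d\mathbb P\text{-a.e.},
\end{equation}
where $Y^i=2\kappa_i(d_iX^i_T-(Gm)_i)-\delta_i$.

\noindent\textbf{Uniqueness.} In equilibrium,
$\EE[Y^i]=2\kappa_i(Lm)_i-\delta_i$. By~\eqref{eq:foc}, $\bar\alpha^i$ is
constant in time, so it equals $u_i/(\eta_iT)$ with $u=m-\bar x_0$. The
expectation of~\eqref{eq:foc}, divided by $2\kappa_i\eta_i$, then reads
\begin{equation}\label{eq:mean}
c_i\gamma_iu_i+(Lm)_i=\frac{\delta_i}{2\kappa_i}.
\end{equation}
This is~\eqref{eq:u}. Hence $m$ is determined, and so is each $\alpha^i$ by
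strict convexity.

\noindent\textbf{Existence.} Define $u$ by~\eqref{eq:u} and let $m=\bar x_0+u$.
Fix $i$, put $h_t=\gamma_i+q_i(T-t)$, and set
\[
N_t=\frac{X^i_0-\bar x^i_0}{h_0}+\int_0^t\frac{\sigma_i\,dW^i_r}{h_r},\qquad
\alpha^i_t=\frac{u_i}{\eta_iT}-\frac{q_i}{\eta_i}N_t .
\]
The process $N$ is a centered square-integrable martingale, and
$d(h_tN_t)=-q_iN_tdt+\sigma_idW^i_t$. Therefore
$X^i_t=\bar x^i_0+tu_i/T+h_tN_t$. This gives~\eqref{eq:alpha},
$\EE[X^i_T]=m_i$, and
\[
\EE[Y^i\mid\mathcal F^i_t]=\EE[Y^i]+2\kappa_id_i\gamma_iN_t .
\]
In~\eqref{eq:foc}, the constant terms cancel by~\eqref{eq:mean}, and the terms
in $N_t$ cancel by the definition of $q_i$. So $\alpha$ is an equilibrium. The
formula for $E_i$ follows from It\^o's isometry and Fubini's theorem.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:exist}}

Call a set of vertices \emph{closed} if no arc leaves it. We use the following
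minimum principle: if $j$ minimizes a vector $m$ over a nonempty closed set,
then $(Lm)_j\le0$.

\noindent\textbf{Step 1: reduction.} The cost $J^0_i$ is strictly convex in
$\gamma_i$. The regulators are therefore all optimal exactly when
\begin{equation}\label{eq:major}
(L+\kappa_g\Id)\gamma=\theta E,
\end{equation}
as in~\cite[Theorem~3.5]{DL}.

Consider an M4FNE, and let $m=\bar X_T$. Suppose that $\gamma_i<0$. Adding to
$\alpha^i$ large multiples of a nonzero bounded deterministic function with
integral zero leaves $X^i_T$ unchanged and sends $J_i$ to $-\infty$. Hence
$\gamma\ge0$.

Let $Z=\{i:\gamma_i=0\}$. Condition~\eqref{eq:foc} is still necessary for
$i\in Z$, and it gives $(Lm)_i=\delta_i/(2\kappa_i)>0$. By the minimum
principle, $Z$ cannot be both nonempty and closed.

If $\theta\le0$, then~\eqref{eq:major} at a largest coordinate of $\gamma$ gives
$\gamma=0$. Then $Z=\llbracket M\rrbracket$ is closed, so no M4FNE exists. If
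$\theta>0$ and $i\in Z$, then $-\sum_jG_{ij}\gamma_j=\theta E_i\ge0$. Thus $Z$
is closed, hence empty. The stated bijection now follows from
Theorem~\ref{thm:minor} and~\eqref{eq:major}.

\noindent\textbf{Step 2: a priori bounds.} Let $\theta>0$. For $t\in[0,1]$, put
\[
F_t(\gamma)=(L+\kappa_g\Id)\gamma
-t\big(wu(\gamma)^2+\theta V(\gamma)\big)-(1-t)\one .
\]
Let $\gamma>0$ be a zero of $F_t$, and let $u=u(\gamma)$. If $t\le1/2$, the
equation at a smallest coordinate gives $\min_i\gamma_i\ge1/(2\kappa_g)$. If
$t\ge1/2$, then for all $k$,
\begin{equation}\label{eq:harnack}
(d_k+\kappa_g)\gamma_k\ge\sum_lG_{kl}\gamma_l+\tfrac12w_ku_k^2 .
\end{equation}
Fix $i$, and let $j$ minimize $m=\bar x_0+u$ over the closed set of vertices
reachable from $i$. The minimum principle and~\eqref{eq:mean} give
$c_j\gamma_ju_j\ge\delta_j/(2\kappa_j)$. With~\eqref{eq:harnack}, this yields
\[
\gamma_j^3\ge\frac{w_j\delta_j^2}{8\kappa_j^2c_j^2(d_j+\kappa_g)} .
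\]
Along each arc $k\to l$ of a path from $i$ to $j$, \eqref{eq:harnack} gives
$\gamma_k\ge G_{kl}\gamma_l/(d_k+\kappa_g)$. So in all cases
$\gamma\ge\underline\gamma\one$, for a constant $\underline\gamma>0$ that does
not depend on $t$ or on the zero.

It follows that $\|u\|_\infty\le\|b\|_\infty/(\underline\gamma\min_ic_i)$ and
$V_i(\gamma_i)\le V_i(\underline\gamma)$. The equation at a largest coordinate
then gives a uniform bound $\gamma\le\overline\gamma\one$.

\noindent\textbf{Step 3: degree.} The affine map $F_0$ has the single zero
$\one/\kappa_g$ and has positive determinant. By homotopy invariance of the
Brouwer degree~\cite[Chapter~1]{Deimling}, $F=F_1$ has degree $1$ on
$(\underline\gamma/2,2\overline\gamma)^M$, a box that contains all its zeros. So
$F$ has a zero. When all zeros are nondegenerate, they are finite in number and
the signs of $\det DF$ at them add up to $1$. This proves the last two claims.
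\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:unique}}

Let $\gamma$ be a zero of $F$ and let $u=u(\gamma)$. Put
\[
A=L+D_{c\gamma},\qquad B=L+\kappa_g\Id-\theta D_{V'(\gamma)},
\]
and recall that $V'\le0$. Differentiating~\eqref{eq:u} gives
$Du=-A^{-1}D_{cu}$, so
\begin{equation}\label{eq:DF}
DF=B+2D_{wu}A^{-1}D_{cu}.
\end{equation}
Order the components so that $L$ is block triangular. Then $DF$ is block
triangular too, and its diagonal block on a component $S$ is $H_1$, where
\[
H_t=B_S+2tD_{wu}(A_S)^{-1}D_{cu}.
\]
Here and below, vectors and sums are restricted to $S$. By
Theorem~\ref{thm:exist}, it suffices to prove that $\det H_1>0$.

\noindent\textbf{Step 1: energy relations.} We have $\det H_0>0$. In cases (a)
and (b) we show that $H_t$ is injective for all $t\in(0,1]$, which implies
$\det H_1>0$.

Since $S$ is strongly connected, there is an invariant measure $\nu>0$, meaning
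that $\sum_i\nu_iG_{ij}=\nu_j\sum_kG_{jk}$ for $j\in S$. In case (b) we take the
reversing measure. Let $\langle x,y\rangle=\sum_i\nu_ix_iy_i$, and let $r_i$ be
the total weight of the arcs from $i$ to vertices outside $S$. Then
\[
\begin{aligned}
\cE(x)&:=\langle x,L_Sx\rangle\\
&=\tfrac12\sum_{i,j}\nu_iG_{ij}(x_i-x_j)^2+\sum_i\nu_ir_ix_i^2\ \ge0,
\end{aligned}
\]
and $\cE(x)=0$ implies $L_Sx=0$.

Suppose that $H_t\psi=0$, and put $\phi=-(A_S)^{-1}(cu\psi)$. Then
\begin{equation}\label{eq:lin}
L_S\phi+c\gamma\phi+cu\psi=0,\qquad B_S\psi=2t\,wu\phi .
\end{equation}
Define $f=\sqrt{\nu c\gamma}\,\phi$ and $g=\sqrt{\nu c/\gamma}\,u\psi$. Pairing
the two equations with $\phi$ and $\psi$, and using $w_i=\theta\kappa_ic_i$, we
get
\begin{gather}
\cE(\phi)+\sum_i(f_i^2+f_ig_i)=0,\label{eq:en1}\\
\cE(\psi)+\kappa_g\langle\psi,\psi\rangle
\le2t\theta\sum_i\kappa_if_ig_i.\label{eq:en2}
\end{gather}

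\noindent\textbf{Step 2: case (a).} By~\eqref{eq:en1}, $\sum_if_ig_i\le0$. The
$\kappa_i$ are equal, so~\eqref{eq:en2} gives $\psi=0$.

\noindent\textbf{Step 3: case (b).} The arithmetic--geometric mean inequality
gives Picone's inequality
\[
(\psi_i-\psi_j)^2\ge(\gamma_i-\gamma_j)
\Big(\frac{\psi_i^2}{\gamma_i}-\frac{\psi_j^2}{\gamma_j}\Big).
\]
By reversibility, $\cE(\psi)\ge\langle\psi^2/\gamma,L_S\gamma\rangle$. Since
$F(\gamma)=0$, $V\ge0$, and the taxes outside $S$ are positive, we also have
$L_S\gamma+\kappa_g\gamma\ge wu^2$. The left side of~\eqref{eq:en2} is therefore
at least $\theta\sum_i\kappa_ig_i^2$. In particular $\sum_i\kappa_if_ig_i\ge0$,
and $t\le1$ gives
\begin{equation}\label{eq:en3}
\sum_i\kappa_i\big(\tfrac12g_i^2-f_ig_i\big)\le0 .
\end{equation}
Let $\lambda=(\max_i\kappa_i\cdot\min_i\kappa_i)^{1/2}$. Adding $\lambda$
times~\eqref{eq:en1} to~\eqref{eq:en3} yields
\[
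\lambda\cE(\phi)+\sum_i\Big[\lambda f_i^2+(\lambda-\kappa_i)f_ig_i
+\tfrac12\kappa_ig_i^2\Big]\le0 .
\]
The quadratic form in brackets is nonnegative when
$(\lambda-\kappa_i)^2\le2\lambda\kappa_i$, that is, when
$2-\sqrt3\le\kappa_i/\lambda\le2+\sqrt3$. This holds because
$\rho(S)\le(2+\sqrt3)^2$.

Hence $\cE(\phi)=0$ and $L_S\phi=0$. The first equation in~\eqref{eq:lin} now
gives $f=-g$, and~\eqref{eq:en3} gives $g=0$. Thus $\phi=0$, so $B_S\psi=0$ and
$\psi=0$.

\noindent\textbf{Step 4: cases (c) and (d).} By~\eqref{eq:P}, $u\ge0$. Put
$X=2(B_S)^{-1}D_{wu}$ and $Y=(A_S)^{-1}D_{cu}$. The expansion in principal
minors and the Cauchy--Binet formula give
\[
\begin{aligned}
\frac{\det H_1}{\det B_S}&=\det(\Id+XY)\\
&=\sum_{|I|=|J|}\det X[I,J]\,\det Y[J,I].
\end{aligned}
\]
The diagonal factors in $X$ and $Y$ are nonnegative, so every term is
nonnegative by Lemma~\ref{lem:minors}. The term $I=J=\emptyset$ equals $1$.
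Hence $\det H_1>0$.
\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:minors}}

Write $I=\{i_1<\dots<i_k\}$ and $J=\{j_1<\dots<j_k\}$. A \emph{linkage} $\cP$
from $I$ to $J$ is a family of $k$ vertex-disjoint paths in $S$ that join $i_r$
to $j_{\tau(r)}$, for some permutation $\tau$. Paths with a single vertex are
allowed, and they occur exactly at the vertices of $I\cap J$. Let
$\sgn\cP=\sgn\tau$, let $G(\cP)$ be the product of the weights of the arcs of
$\cP$, and let $S\setminus\cP$ be the set of vertices that $\cP$ does not visit.

\noindent\textbf{Step 1: path expansion.} We recall the proof of the identity
\begin{equation}\label{eq:paths}
\det A\,\det\big(A^{-1}[I,J]\big)
=\sum_{\cP}\sgn\cP\;G(\cP)\det A_{S\setminus\cP}.
\end{equation}
Border $A$ with new indices $1^*,\dots,k^*$. Put $-1$ in the positions
$(r^*,i_r)$ and $(j_r,r^*)$, and zero in all other new positions. By Schur's
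formula, the new determinant is $(-1)^k$ times the left side
of~\eqref{eq:paths}.

Now expand it over permutations. In a nonzero term, the cycles through the new
indices trace a linkage $\cP$, and they correspond to the cycles of $\tau$. All
entries along such a cycle are negative, so the cycle contributes minus the
product of its arc weights. Together these cycles contribute
$(-1)^k\sgn\tau\;G(\cP)$. The permutations of the remaining vertices sum to
$\det A_{S\setminus\cP}$. This proves~\eqref{eq:paths}.

The same identity holds for $B$. All principal minors of $A$ and $B$ are
positive.

\noindent\textbf{Step 2: case (i).} Let $\cP$ be a linkage from $I$ to $J$, and
let $\cQ$ be a linkage from $J$ to $I$. We claim that following $\cQ$ and then
$\cP$ gives the identity of $J$. Then $\sgn\cP=\sgn\cQ$ for all such pairs,
and~\eqref{eq:paths} proves the lemma.

We argue by induction on the total number of arcs. If $I=J$, there are no arcs
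and the claim is clear. Otherwise choose $i\in I\setminus J$. Let $x$ be the
successor of $i$ in $\cP$, and let $y$ be its predecessor in $\cQ$.

The arcs of $\cP$ and $\cQ$, counted with multiplicity, have equal in-degree and
out-degree at every vertex. They therefore decompose into cycles. The only arcs
at $i$ are $y\to i$ and $i\to x$, so these two arcs lie on one cycle, which has
length $2$ or $3$. If the length is $2$, put $z=x=y$. If it is $3$, the arc
$x\to y$ belongs to $\cP$ or to $\cQ$. Put $z=y$ in the first case and $z=x$ in
the second.

In every case $z\ne i$, and $z$ lies both on the path of $\cP$ that starts at
$i$ and on the path of $\cQ$ that ends at $i$. Shorten these two paths so that
they start and end at $z$, respectively. We obtain linkages between
$(I\setminus\{i\})\cup\{z\}$ and $J$, with fewer arcs and the same composite map
on $J$. The claim follows.

\noindent\textbf{Step 3: the graphs in case (ii).} Conjugation by
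$D_{\sqrt\nu}$ makes $A$ and $B$ symmetric, with the same off-diagonal entries,
and multiplies every minor by a positive number. So we may assume that $G$ is
symmetric on $S$. View $S$ as a connected undirected graph. Its \emph{blocks}
are its bridges and its maximal $2$-connected subgraphs. They partition the
edges.

We claim that a block $K$ with at least five vertices has two vertices $p,q$
that meet all its edges. By Menger's theorem, given a cycle of $K$ of length at
least $3$, every other vertex of $K$ is interior to a path that meets the cycle
exactly in its two distinct endpoints. In particular, a triangle is not a
longest cycle. So $K$ contains a $4$-cycle $p,x,q,y$.

As there is no longer cycle, each path of this kind has length $2$ and joins
opposite vertices of the $4$-cycle. After relabeling, some vertex $v$ off the
cycle is adjacent to $p$ and $q$. If another vertex $v'$ off the cycle were
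adjacent to $x$ and $y$, then $p,v,q,x,v',y$ would be a $6$-cycle. So all
vertices of $K\setminus\{p,q\}$ are adjacent to both $p$ and $q$, and there are
at least three of them. An edge between two of them, $v_1$ and $v_2$, would give
a $5$-cycle $p,v_1,v_2,q,v_3$. This proves the claim.

\noindent\textbf{Step 4: factorization in case (ii).} If there is no linkage
from $I$ to $J$, then $\det(B^{-1}[I,J])=0$ and we are done. Otherwise, for a
linkage $\cP$ and a block $K$, let $\cP_K$ be the set of arcs of $\cP$ in $K$.
They form disjoint paths, each with at least one arc. Let $I_K$ and $J_K$ be the
sets of initial and terminal vertices of these paths.

These two sets do not depend on $\cP$. To see this, take $v\in K$, and let $S_v$
be the connected piece that contains $v$ once the edges of $K$ are deleted. The
only edges that leave $S_v$ are the edges of $K$ at $v$. So the out-degree minus
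the in-degree of $v$ in $\cP_K$ equals $|I\cap S_v|-|J\cap S_v|$.

Call $K$ \emph{double} if $|I_K|\ge2$. For a double block, the vertex set of
$\cP_K$ does not depend on $\cP$ either. Indeed, $K$ has at least four vertices,
and if it has exactly four, all are used. If it has more, Step~3 shows that
$\cP_K$ consists of two paths, one through $p$ and one through $q$. No other
vertex is interior to these paths, since its two neighbors on the path would be
$p$ and $q$. The vertex set is thus $I_K\cup J_K\cup\{p,q\}$. Consequently, in a
double block, all in-degrees and out-degrees of $\cP_K$ are independent of
$\cP$.

Write $\cP=(\cD,\cR)$, where $\cD$ consists of the arcs in double blocks and
$\cR$ of the other arcs. Replace $\cD$ by the corresponding part $\cD'$ of
another linkage from $I$ to $J$. This changes no in-degree or out-degree. It
creates no cycle, because a cycle lies in a single block. So $(\cD',\cR)$ is a
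linkage from $I$ to $J$ with the same vertex set as $\cP$. Hence $\cD$ and $\cR$
range independently, and $S\setminus\cP$ is a set $S(\cR)$ that depends only on
$\cR$.

On the other hand, $\sgn\cP$ is a number $\epsilon(\cD)$ that depends only on
$\cD$. Indeed, a vertex of $I\setminus J$ lies in a unique $I_K$, and $\cP_K$
leads it to a vertex of $J_K$. That vertex lies either in $J$ or in a unique
$I_{K'}$, and we continue in the same way. So the bijection $I\to J$ is
determined by the bijections $I_K\to J_K$, and there is only one such bijection
when $K$ is not double.

The right side of~\eqref{eq:paths} therefore equals
\[
\Big(\sum_{\cD}\epsilon(\cD)G(\cD)\Big)
\Big(\sum_{\cR}G(\cR)\det A_{S(\cR)}\Big).
\]
The first factor is the same for $A$ and $B$, and the second is positive. So
$\det(A^{-1}[I,J])$ and $\det(B^{-1}[I,J])$ have the same sign. Since $A$ is
symmetric, the lemma follows.
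\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:sharp}}

We first take $\sigma_i=s_i=0$, so that $B=L+\kappa_g\Id$. In each case we
construct a solution of~\eqref{eq:red} at which~\eqref{eq:DF} has negative
determinant. By the implicit function theorem, such a zero of $F$ persists for
small nonzero $\sigma_i$. Theorem~\ref{thm:exist} then gives a second
equilibrium.

By~\eqref{eq:realize}, we may choose $c,w>0$ freely, and $\kappa_i$ is
proportional to $w_i/c_i$. Any $b>0$ is allowed. If the network is strongly
connected, with invariant probability $\nu$, then any $b$ with
$\beta:=\nu^\top b>0$ is allowed as well. To realize it, take
$\delta_i=2\kappa_i\beta$ and solve $L\bar x_0=\beta\one-b$. This is possible
because the range of $L$ is $\nu^\perp$. Entries of $G$ that are not specified
below are zero.

\noindent\textbf{Case (a).} Let $n$ be a large multiple of $4$ and let
$h=2\pi/n$. Label the populations $0,\dots,n$, and set
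\[
G_{i,i-1}=1\ \ (1\le i\le n),\quad G_{0n}=\frac{h^2}{2^n-1},\quad
\kappa_g=h^2 .
\]
Let $k_i=\rho$ for $1\le i\le n/4$, and $k_i=1$ otherwise. Put $\gamma_i=2^i$,
$u_0=0$ and $c_0=h^2G_{0n}$. For $i\ge1$, put
\[
p_i=\frac h{\sqrt{2k_i}},\qquad u_i=\frac{2^i(\frac12+h^2)}{k_ip_i},\qquad
c_i=\frac{p_i}{u_i}.
\]
With $w=kc$ and $b=Lu+c\gamma u$, both equations in~\eqref{eq:red} hold, and
$\nu^\top b=\nu^\top(c\gamma u)>0$. For $i\ge1$ we have
$c_i\gamma_i=h^2/(1+2h^2)$.

By Schur's formula,
\[
\det A\,\det DF=\det\begin{pmatrix}A&D_{cu}\\-2D_{wu}&B\end{pmatrix}.
\]
Group the two coordinates of each population, and divide the two rows of
population $0$ by $G_{0n}$. The resulting matrix has blocks $-\Id$ in the
positions $(i,i-1)$, modulo $n+1$. Its diagonal blocks are
$N_0=\diag(1+h^2,2^n)$ and, for $i\ge1$,
\[
N_i=\Id+h\Omega_{k_i}+O(h^2),\quad
\Omega_k=\begin{pmatrix}0&1/\sqrt{2k}\\-\sqrt{2k}&0\end{pmatrix},
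\]
uniformly in $i$. Each $\det N_i$ is positive. By block elimination, $\det DF$
has the sign of $\det(\Id-N_n^{-1}\cdots N_0^{-1})$.

For $i\ge1$ we have $N_i^{-1}=\exp(-h\Omega_{k_i})+O(h^2)$, and
$\Omega_k^2=-\Id$. So, as $n\to\infty$,
\[
\begin{aligned}
N_n^{-1}\cdots N_1^{-1}&\to
\exp\big(-\tfrac{3\pi}2\Omega_1\big)\exp\big(-\tfrac\pi2\Omega_\rho\big)\\
&=-\Omega_1\Omega_\rho=\diag(\sqrt\rho,1/\sqrt\rho).
\end{aligned}
\]
Also $N_0^{-1}\to\diag(1,0)$. The determinant thus tends to $1-\sqrt\rho<0$.

\noindent\textbf{Case (b).} Let $G_{12}=G_{21}=1$ and $k=(1,\rho)$. For small
$\varepsilon>0$, set
\[
\kappa_g=\varepsilon,\quad c=\varepsilon\one,\quad w=\varepsilon k,\quad
u=(1+\sqrt3,\,1-\sqrt3).
\]
Define $\gamma=\varepsilon B^{-1}(ku^2)>0$ and $b=Lu+c\gamma u$, so
that~\eqref{eq:red} holds.

Let $\Pi=\frac12\one\one^\top$ and $\gamma_*=(u_1^2+\rho u_2^2)/2$. As
$\varepsilon\to0$, we have $\varepsilon B^{-1}\to\Pi$, $\gamma\to\gamma_*\one$
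and $\varepsilon A^{-1}\to\Pi/\gamma_*$. Also
$(b_1+b_2)/\varepsilon\to2\gamma_*>0$, so $b$ is allowed. Since $\Pi$ has rank
one and $u_1+u_2=2$,
\[
\begin{aligned}
\frac{\det DF}{\det B}&\to
\det\Big(\Id+\frac2{\gamma_*}\Pi D_{ku}\Pi D_u\Big)
=1+\frac{u_1+\rho u_2}{\gamma_*}\\
&=\frac{(4\sqrt3+6)-\rho(4\sqrt3-6)}{2\gamma_*}.
\end{aligned}
\]
The limit is negative exactly when $\rho>7+4\sqrt3$.

\noindent\textbf{Cases (c) and (d).} We first work on the given cycle alone, and
allow $c,w,b$ to have zero coordinates. Label the cycle $1,\dots,n$, with arcs
$i\to i-1$ modulo $n$. Give weight $\varepsilon\in(0,1)$ to the arcs $2\to1$ and
$4\to3$, and weight $1$ to the others. In case (d), add the reverse arcs with
the same weights. Let $\kappa_g=1$ and $R>0$, and put
\[
\chi=e_2+e_4,\quad a=R(\one-\chi),\quad z=\varepsilon^{-2}e_1+e_3,\quad b=Rz.
\]
The vectors $\gamma=B^{-1}\chi$ and $u=(L+D_a)^{-1}b$ are positive. With
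$c=a/\gamma$ and $w=\chi/u^2$, they solve~\eqref{eq:red}, and $A=L+D_a$. Since
$w$ is supported on $\{2,4\}$, the identity $\det(\Id+XY)=\det(\Id+YX)$ gives
\[
\frac{\det DF}{\det B}=\det(\Id+2QP),
\]
where, for $j,l\in\{2,4\}$ and $1\le k\le n$,
\[
Q_{jk}=\frac{(A^{-1})_{jk}\,a_ku_k}{u_j},\qquad
P_{kl}=\frac{(B^{-1})_{kl}}{\gamma_k}.
\]

Fix $\varepsilon$ and let $R\to\infty$. The matrix $P$ does not change. For any
vector $y$, the vector $x=A^{-1}D_ay$ solves $(Lx)_j=0$ for $j\in\{2,4\}$, and
$x_k+R^{-1}(Lx)_k=y_k$ for the other $k$. The vertices $2$ and $4$ are not
adjacent, so this system is still invertible at $R^{-1}=0$. Hence $x_k\to y_k$
for $k\notin\{2,4\}$, and $x_j\to(Gy)_j/d_j$ for $j\in\{2,4\}$. Taking $y=z$,
for which $x=u$, and then $y=e_k$, we obtain
\[
Q_{jk}\to\frac{G_{jk}z_k}{(Gz)_j}.
\]
In case (c), the two limiting rows are $e_1^\top$ and $e_3^\top$. In case (d),
they are $(e_1+\varepsilon e_3)^\top/(1+\varepsilon)$ and $e_3^\top$. Here we
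use $n\ge5$: the second neighbor of vertex $4$ is vertex $5$, and $z_5=0$.

Now let $\varepsilon\to0$. The matrix $B^{-1}$ is continuous at
$\varepsilon=0$. At that value, vertex $1$ reaches $4$ but not $2$, and vertex
$3$ reaches $2$ but not $4$. The rows of $P$ sum to one, so
$(P_{12},P_{14})\to(0,1)$ and $(P_{32},P_{34})\to(1,0)$. Therefore
\[
\lim_{\varepsilon\to0}\lim_{R\to\infty}\frac{\det DF}{\det B}
=\det\begin{pmatrix}1&2\\2&1\end{pmatrix}=-3 .
\]
Fix $\varepsilon$ and $R$ for which $\det DF<0$.

Finally, add the other vertices of the prescribed graph as isolated vertices,
with $c_i=w_i=b_i=\gamma_i=u_i=1$. Each of them multiplies $\det DF$ by $3$.
Since $A$ is invertible and $V=0$, the map $F$ is smooth in $(\gamma,G,c,w,b)$
near this point. Give the missing arcs small positive weights, symmetrically in
case (d), and make the zero coordinates of $c,w,b$ small and positive. By the
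implicit function theorem, a zero with negative determinant persists. The new
parameters arise from the model, have the prescribed network, and
satisfy~\eqref{eq:P}.
\hfill$\square$

\end{document}
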